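\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\Hhat{\widehat{H}}
\def\P{\mathbb{P}}
\def\Rs{R_{\rm s}}
\def\Rp{R_{\rm p}}
\def\Ru{R_{\rm u}}
\def\PI{P_E^{\rm I}}
\def\PII{P_E^{\rm II}}
\def\Bin{\mathrm{Bin}}

\begin{document}

\title{When Social Learning Is Futile in Distributed\\ Hypothesis Testing with Symmetric Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a team that decides a binary hypothesis by an $L$-out-of-$N$ vote gains nothing from voting sequentially and in public.
For conditionally independent and identically distributed signals, Rhim and Goyal concluded that public votes are useless, assuming that the optimal secret thresholds are identical and that the first agent's threshold is unaffected by publicity.
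We replace both assumptions by a necessary and sufficient condition on the likelihoods.
Among threshold strategies, public voting is futile for every team size, fusion rule, and prior if and only if the ratio of the hazard rates and the ratio of the reversed hazard rates are both nondecreasing.
The condition can be tested on a team of two.
It holds for Gaussian and logistic noise and fails for Laplace and hyperbolic secant noise.
If agents may also vote against their signals, a public majority vote can reproduce every $L$-out-of-$N$ rule.
Public voting is then strictly useful, for some team and prior, in every signal model we consider, and it can raise the error exponent.
Finally, for Gaussian signals with unequal signal-to-noise ratios, public voting strictly helps under every rule except unanimity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Three equally skilled engineers inspect a bridge, and it will be closed if at least two of them call it unsafe.
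They could hand in sealed reports, or they could speak in turn, each knowing what was said before.
All three want the same thing, a correct decision.
Does it matter which procedure they use?

Suppose that the first engineer says ``unsafe.''
The second now has more reason to believe that the bridge is unsafe.
She also has more reason to be careful, because her agreement would settle the matter before the third is heard.
Rhim and Goyal~\cite{RG} observed that the two effects cancel when everyone uses the best common threshold.
However, the cancellation shows only that nobody can improve the decision alone.
The team might still gain if the first engineer moved her threshold and the others adapted to her vote.

We show that whether such a gain exists depends on the likelihoods through a simple monotonicity condition.
If the condition holds, one common threshold is optimal among all history-dependent thresholds, for every team.
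If it fails, then for every prior there are voting rules under which public voting is strictly better than every secret strategy.

The engineers have a further option.
The first can say ``safe'' when she is worried and ``unsafe'' when she is not.
After hearing ``unsafe,'' the other two overrule her; after hearing ``safe,'' they report their own findings.
The bridge is then closed exactly when all three are worried, so the team has turned majority rule into unanimity.
We show that this device extends to all voting rules, and that once it is allowed, no signal model in our class makes social learning futile for all teams.

\subsection{Relations to Previous Work}

The main result of Rhim and Goyal~\cite[Cor.~3]{RG}, first presented in~\cite{RG13}, is that public signals do not affect the optimal thresholds when private signals are conditionally independent and identically distributed (iid).
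It rests on two assumptions: the secret thresholds are identical, and the first agent has the same optimal threshold in public and secret voting.
These were supported by numerical experiments for $N\le7$ and $N\le9$, respectively.
We keep their induction, which splits the problem according to the first vote, and supply the missing optimization over the first threshold.
Our results are consistent with their conditional statement, but show that futility does not hold for all iid signals.

In secret voting, identical rules attain the best error exponent when the fusion rule is optimized~\cite{Tsitsiklis}, but need not be optimal for finite $N$~\cite{CK}.
Irving and Tsitsiklis~\cite{IT} proved their optimality for two Gaussian sensors.
The optimization of a threshold that is constrained to be common is treated in~\cite{SSW,ZVW}.
Tay~\cite{Tay} showed that sequential feedback does not improve the error exponent when the final decision rule can be designed freely.
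Here the fusion rule is fixed and we compare exact risks.

In voting theory, Dekel and Piccione~\cite{DP} proved that informative symmetric equilibria of simultaneous voting remain equilibria of sequential voting, and gave several settings in which sequential voting aggregates information no better.
For a team, equilibrium means optimality against deviations by one agent, whereas we allow joint deviations.
Our monotonicity condition has appeared in other roles.
Duggan and Martinelli~\cite{DM} characterized the symmetric cutoff equilibrium of a jury and used a monotone hazard ratio in studying unanimity.
Di~Tillio, Ottaviani, and S{\o}rensen~\cite{DOS} use monotone hazard and reversed hazard ratios to compare blocks of order statistics from samples of different sizes.
To our knowledge, the condition has not been connected with the optimality of history-dependent voting.

We do not claim the idea that a vote against one's signal can serve as a message, which belongs to the study of strategic sequential voting.
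Our contribution on this point is a general simulation theorem and its consequences.
Its proof adapts the classical reflection principle~\cite[Ch.~III]{Feller}.
Gerardi and Yariv~\cite{GY} showed that all nonunanimous rules are equivalent when voters can talk freely beforehand; our agents communicate only through binding votes.

\subsection{Outline}

Section~\ref{sec:problem} defines the model and three classes of strategies.
Section~\ref{sec:identical} treats iid signals and contains the characterization (Corollary~\ref{cor:main}) and the results on reversed votes.
Section~\ref{sec:different} treats Gaussian signals of unequal quality.
Section~\ref{sec:conclusion} interprets the results and lists what remains open.

\section{Problem Statement}
\label{sec:problem}

A hypothesis $H\in\{0,1\}$ has prior probabilities $p_0,p_1>0$.
Agents $1,\dots,N$ hold private signals $Y_1,\dots,Y_N$, independent given $H$, and cast votes $\Hhat_n\in\{0,1\}$ in this order.
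Under the $L$-out-of-$N$ rule, $1\le L\le N$, the team decision $\Hhat$ is $1$ exactly when $\sum_n\Hhat_n\ge L$.
Write $\PI=\P\{\Hhat=1\mid H=0\}$ and $\PII=\P\{\Hhat=0\mid H=1\}$.
With costs $c_{10},c_{01}>0$, the team minimizes
\[
R=w_0\PI+w_1\PII,\qquad w_0=c_{10}p_0,\quad w_1=c_{01}p_1 .
\]
We call $w_0,w_1$ the \emph{weights} and put $\gamma=\log(w_0/w_1)$.

Throughout, a \emph{signal model} is a pair of positive continuous densities $f_0,f_1$ on a possibly unbounded interval $I=(t_-,t_+)$ such that $\ell=\log(f_1/f_0)$ is nondecreasing and not constant.
An agent with \emph{threshold} $t\in\bar I=[t_-,t_+]$ votes $1$ exactly when her signal exceeds $t$.
The endpoints give constant votes.
Define
\[
a(t)=\P\{Y>t\mid H=0\},\qquad b(t)=\P\{Y>t\mid H=1\},
\]
and, on $I$, the log-likelihood ratios of the two votes,
\[
A=\log\frac ba,\qquad B=\log\frac{1-b}{1-a}.
\]
Since $e^{A(t)}$ and $e^{B(t)}$ are averages of $e^\ell$ above and below $t$, we have $B\le\ell\le A$ and $B<0<A$.
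Differentiation gives
\begin{equation}
A'=\frac{f_0}{a}\bigl(1-e^{\ell-A}\bigr)\ge0,\qquad
B'=\frac{f_0}{1-a}\bigl(e^{\ell-B}-1\bigr)\ge0 .
\label{eq:AB}
\end{equation}
The receiver operating characteristic (ROC) $\phi$, defined by $b=\phi(a)$, is an increasing bijection of $[0,1]$ with $\phi'(a(t))=e^{\ell(t)}$.

We compare three optimal risks.
\begin{itemize}
\item $\Rs$, for \emph{secret voting}: each vote depends only on the voter's signal.
\item $\Rp$, for \emph{public voting with threshold strategies}: each agent uses a threshold that may depend on all earlier votes. This is the public voting model of~\cite{RG}.
\item $\Ru$, for \emph{unrestricted public voting}: each vote is any function of the voter's signal and the earlier votes.
\end{itemize}
By the Neyman--Pearson lemma and the monotonicity of the fusion rule, thresholds suffice in secret voting.
Hence $\Ru\le\Rp\le\Rs$, and the last two are attained by compactness.
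The value $\Rp$ also bounds from below the risk of any strategy in which a vote for $1$ is never evidence for $H=0$.
Indeed, at each history such a strategy operates in the convex hull of the ROC, and the risk is affine in each operating point.

Our condition on the signal model is
\begin{equation}
\ell-A\quad\text{and}\quad\ell-B\quad\text{are nondecreasing on }I.
\tag{M}\label{eq:M}
\end{equation}
Here $e^{\ell-A}$ is the ratio of the hazard rates $f_1/b$ and $f_0/a$, and $e^{\ell-B}$ is the ratio of the reversed hazard rates $f_1/(1-b)$ and $f_0/(1-a)$.
Condition~\eqref{eq:M} forces $\ell$ to be strictly increasing.
On an interval where $\ell$ is constant, it would make $A$ and $B$ constant, and then~\eqref{eq:AB} would give $A=\ell=B$.

The \emph{mirror image} of a problem is obtained by negating the signals and exchanging the labels $0$ and $1$ of hypotheses and votes.
This exchanges $w_0$ with $w_1$, replaces $L$ by $N+1-L$, and replaces $(\ell(t),A(t),B(t))$ by $(-\ell(-t),-B(-t),-A(-t))$.
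It preserves the three risks and exchanges the two halves of~\eqref{eq:M}.

\section{Identical Agents}
\label{sec:identical}

In this section all agents have the same signal model.
We describe a secret threshold strategy by its \emph{profile} $(x_1,\dots,x_N)\in[0,1]^N$ of local false alarm probabilities.
A profile is \emph{dominated} under a fusion rule if another profile makes both $\PI$ and $\PII$ strictly smaller.
The dominated profiles form a relatively open set.

We first record the behavior of a common threshold; see also~\cite{ZVW,DM}.
Let rule $(i,j)$ be the $i$-out-of-$(i+j-1)$ rule, which is settled by $i$ ones or by $j$ zeros.
Put $G_{i,j}(p)=\P\{\Bin(i+j-1,p)\ge i\}$, so that $G_{0,j}=1$ and $G_{i,0}=0$.
For $i,j\ge1$,
\begin{equation}
G_{i-1,j}(p)-G_{i,j-1}(p)=\frac{G_{i,j}'(p)}{i+j-1}=\binom{i+j-2}{i-1}p^{i-1}(1-p)^{j-1}.
\label{eq:G}
\end{equation}
Call $w_1-R$ the \emph{gain} of a strategy.
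The gain of the common threshold $s$ is
\[
U_{i,j}(s;w_0,w_1)=w_1G_{i,j}(b(s))-w_0G_{i,j}(a(s)).
\]
With $\Lambda_{i,j}=\ell+(i-1)A+(j-1)B$, equation~\eqref{eq:G} shows that
\begin{equation}
\partial_sU_{i,j}(s;w_0,w_1)\quad\text{has the sign of}\quad\gamma-\Lambda_{i,j}(s).
\label{eq:sign}
\end{equation}
The function $\Lambda_{i,j}$ is continuous and nondecreasing, and it is strictly increasing under~\eqref{eq:M}.
In that case there is a unique best common threshold $\tau_{i,j}(\gamma)\in\bar I$, which is continuous in $\gamma$.
It is the root of $\Lambda_{i,j}=\gamma$ if there is one, $t_-$ if $\Lambda_{i,j}>\gamma$ throughout, and $t_+$ if $\Lambda_{i,j}<\gamma$ throughout.

\subsection{Complete Public Signals}

We begin with $N=2$, where~\eqref{eq:M} has a direct meaning.

\begin{lemma}
\label{lem:two}
Condition~\eqref{eq:M} holds if and only if no profile $(x,x)$ with $0<x<1$ is dominated under the \textsc{and} ($2$-out-of-$2$) rule or the \textsc{or} ($1$-out-of-$2$) rule.
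\end{lemma}

\begin{IEEEproof}
Let $\psi(\xi)=\log\phi(e^\xi)$ for $\xi\le0$. Then
\begin{equation}
\psi'(\log a(t))=e^{\ell(t)-A(t)}.
\label{eq:psi}
\end{equation}
Since $a$ is decreasing, $\ell-A$ is nondecreasing exactly when $\psi$ is concave.

Under \textsc{and}, $\PI=x_1x_2$ and $\PII=1-\phi(x_1)\phi(x_2)$.
If $\psi$ is concave, then $x_1x_2<x^2$ implies $\phi(x_1)\phi(x_2)\le\phi(\sqrt{x_1x_2})^2<\phi(x)^2$, so $(x,x)$ is not dominated.
If the continuous function $\psi$ is not concave, there are distinct $x_1,x_2\in(0,1]$ with $\phi(x_1)\phi(x_2)>\phi(\sqrt{x_1x_2})^2$.
Then $(x_1,x_2)$ dominates $(x,x)$ for $x$ slightly larger than $\sqrt{x_1x_2}$.
The mirror image relates $\ell-B$ to the \textsc{or} rule in the same way.
\end{IEEEproof}

The same condition controls public voting in a team of any size.

\begin{theorem}
\label{thm:futile}
Assume~\eqref{eq:M}.
For all $N$, $L$, and weights, the common threshold $t^*=\tau_{L,N+1-L}(\gamma)$ is optimal among all public threshold strategies.
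In particular, $\Rp=\Rs$.

If both functions in~\eqref{eq:M} are strictly increasing and $t^*\in I$, then every optimal threshold strategy uses $t^*$ at every history at which the outcome is still undecided.
\end{theorem}

\begin{IEEEproof}
We use induction on $N$, for all rules and weights at once.
The case $N=1$ is~\eqref{eq:sign}.
Let $N\ge2$ and $(i,j)=(L,N+1-L)$.

Suppose that Agent~1 uses threshold $t$.
The others face rule $(i-1,j)$ after her vote $1$ and rule $(i,j-1)$ after her vote $0$, with the weights multiplied by the probabilities of that vote.
By the induction hypothesis, they may use a common threshold $u$ in the first case and a common threshold $v$ in the second.
The best gain given $t$ is therefore $W(t)=\max_{u,v\in\bar I}F(t,u,v)$, where
\[
F(t,u,v)=U_{i-1,j}\bigl(u;w_0a(t),w_1b(t)\bigr)+U_{i,j-1}\bigl(v;w_0(1-a(t)),w_1(1-b(t))\bigr).
\]
The function $W$ is continuous on $\bar I$.
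For $t\in I$ the maximum is attained at
\[
u=u(t)=\tau_{i-1,j}(\gamma-A(t)),\qquad v=v(t)=\tau_{i,j-1}(\gamma-B(t)).
\]
If $i=1$, then $u$ is irrelevant and we set $u=v$ instead.
If $j=1$, we set $v=u$.

The increment $W(t')-W(t)$ lies between the increments of $F(\cdot,u(t),v(t))$ and of $F(\cdot,u(t'),v(t'))$.
Since $u$, $v$, and $\partial_tF$ are continuous, $W$ is differentiable on $I$, and
\begin{equation}
W'(t)=D_0(v)-D_1(u),
\label{eq:Wprime}
\end{equation}
where, for this fixed $t$,
\[
D_1(s)=U_{i-1,j}\bigl(s;w_0f_0(t),w_1f_1(t)\bigr),\qquad
D_0(s)=U_{i,j-1}\bigl(s;w_0f_0(t),w_1f_1(t)\bigr).
\]

Fix $t\in I$ with $t>t^*$, so that $\Lambda_{i,j}(t)>\gamma$.
We claim that $W'(t)\le0$.
By~\eqref{eq:G}, for $s\in I$ the difference $D_1(s)-D_0(s)$ has the sign of
\[
\Pi(s)=\ell(t)+(i-1)A(s)+(j-1)B(s)-\gamma .
\]
This can be written in two ways:
\begin{align}
\Pi(s)&=\bigl[\Lambda_{i-1,j}(s)+A(t)-\gamma\bigr]+\bigl[(\ell-A)(t)-(\ell-A)(s)\bigr]&&(i\ge2),\label{eq:Pi1}\\
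\Pi(s)&=\bigl[\Lambda_{i,j-1}(s)+B(t)-\gamma\bigr]+\bigl[(\ell-B)(t)-(\ell-B)(s)\bigr]&&(j\ge2).\label{eq:Pi2}
\end{align}
At $s=t$ each first bracket equals $\Lambda_{i,j}(t)-\gamma>0$, so $u<t$ and $v<t$.
The first bracket of~\eqref{eq:Pi1} is positive for $s>u$, and that of~\eqref{eq:Pi2} is positive for $s>v$.
By~\eqref{eq:M}, the second brackets are nonnegative for $s\le t$.
Thus $\Pi>0$ on $(\min\{u,v\},t]$, and by continuity
\begin{equation}
D_1(u)\ge D_0(u),\qquad D_1(v)\ge D_0(v).
\label{eq:same}
\end{equation}
This proves the claim if $u=v$.
Otherwise $i,j\ge2$, and there are two cases.

Suppose that $v<u$.
For $s\in(v,u)$, \eqref{eq:sign} shows that $D_1'(s)$ has the sign of
\[
\gamma-\ell(t)-\Lambda_{i-1,j}(s)>A(t)-\ell(t)\ge0 .
\]
Hence $D_1(u)\ge D_1(v)\ge D_0(v)$.

Suppose that $u<v$.
For $s\in(u,v)$, the derivative $D_0'(s)$ has the sign of
\[
\gamma-\ell(t)-\Lambda_{i,j-1}(s)=-\Pi(s)-\bigl(\ell(s)-B(s)\bigr)<0 .
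\]
Hence $D_1(u)\ge D_0(u)\ge D_0(v)$.
The claim follows from~\eqref{eq:Wprime}.

Applied to the mirror image, this argument gives $u,v>t$ and $W'(t)\ge0$ for $t<t^*$.
So $t^*$ maximizes $W$.
If $t^*\in I$, then $\Lambda_{i,j}(t^*)=\gamma$ gives $u(t^*)=v(t^*)=t^*$.
If $t^*$ is an endpoint, then $u(t)$ and $v(t)$ lie between $t$ and $t^*$ and tend to $t^*$ with $t$.
In both cases $W(t^*)=F(t^*,t^*,t^*)$, which is the gain of the common threshold $t^*$.

For uniqueness, take $t>t^*$ so close to $t^*\in I$ that $u,v\in I$.
Strict monotonicity in~\eqref{eq:Pi1} and~\eqref{eq:Pi2} gives $\Pi(u),\Pi(v)>0$.
Thus~\eqref{eq:same} is strict and $W'(t)<0$.
Likewise $W'>0$ just below $t^*$, so Agent~1 must use $t^*$.
Each of her votes then has positive probability, and each undecided continuation has best common threshold $t^*$.
The induction hypothesis completes the proof.
\end{IEEEproof}

The converse needs more than Lemma~\ref{lem:two}.
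When~\eqref{eq:M} fails, secret voters can also profit from unequal thresholds, and public voting must be shown to beat them.
The reason it does is that no pair of distinct thresholds is suitable for every remaining tally.

\begin{lemma}
\label{lem:rigid}
Let $x\in(0,1)$ and $x'\in[0,1]$ be distinct.
There are $m$ and $k$ such that at least one of the profiles $(x,x,\dots,x)$ and $(x',x,\dots,x)$ is dominated under the $k$-out-of-$(m+1)$ rule.
\end{lemma}

\begin{IEEEproof}
Put $y=\phi(x)$, $y'=\phi(x')$, and $\sigma=\phi'(x)>0$.
For $\theta\in(x,y)$ let $k=\lceil\theta m\rceil$ and
\[
\alpha=\frac{\theta-x}{x(1-x)}>0,\qquad\beta=\frac{\theta-y}{y(1-y)}<0 .
\]
For $z\in\{x,x'\}$ and fixed real $\epsilon$, let $Q(z,\epsilon)$ be the profile with first entry $z$ and $m$ further entries $p=x+\epsilon/m$.
We let $m\to\infty$.

Write $S_k(p)=\P\{\Bin(m,p)\ge k\}$.
The ratios of successive terms in this sum are decreasing, and each one at a fixed distance from the first term tends to $\zeta=(1-\theta)x/(\theta(1-x))<1$.
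By dominated convergence,
\[
S_k(p)\sim\frac1{1-\zeta}\binom mkp^k(1-p)^{m-k},\qquad S_{k-1}(p)\sim S_k(p)/\zeta .
\]
The false alarm probability of $Q(z,\epsilon)$ is $zS_{k-1}(p)+(1-z)S_k(p)$.
This gives the first of the limits
\begin{equation}
\frac{\PI(Q(z,\epsilon))}{\PI(Q(x,0))}\to\bigl(1+(z-x)\alpha\bigr)e^{\epsilon\alpha},\qquad
\frac{\PII(Q(z,\epsilon))}{\PII(Q(x,0))}\to\bigl(1+(\phi(z)-y)\beta\bigr)e^{\epsilon\sigma\beta}.
\label{eq:ratios}
\end{equation}
The second follows by counting zeros under $H=1$, since $\phi(p)=y+\sigma\epsilon/m+o(1/m)$.
Both limits are positive; for example, $1+(z-x)\alpha=\theta z/x+(1-\theta)(1-z)/(1-x)$.
Define
\[
\epsilon_0=\frac{\log(1+(x'-x)\alpha)}{\alpha},\qquad
\epsilon_1=\frac{\log(1+(y'-y)\beta)}{\sigma\beta}.
\]
If $\epsilon_0<\epsilon<\epsilon_1$, then~\eqref{eq:ratios} shows that $Q(x',-\epsilon)$ dominates $Q(x,0)$ for large $m$.
If $\epsilon_1<\epsilon<\epsilon_0$, then $Q(x,\epsilon)$ dominates $Q(x',0)$ for large $m$.
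It remains to find $\theta$ with $\epsilon_0\ne\epsilon_1$.

If there were none, then on $(x,y)$ we would have
\begin{equation}
\sigma\beta(\theta)\log\bigl(1+(x'-x)\alpha(\theta)\bigr)=\alpha(\theta)\log\bigl(1+(y'-y)\beta(\theta)\bigr).
\label{eq:identity}
\end{equation}
The functions $\alpha$, $\beta$, and both arguments of the logarithms are nonconstant and affine in $\theta$.
If $g$ and $q$ are such functions and $q(\theta_0)=0$, then
\[
(g\log q)''=\frac{g'}{\theta-\theta_0}-\frac{g(\theta_0)}{(\theta-\theta_0)^2}.
\]
Since $g'\ne0$, this rational function determines $\theta_0$, $g'$, and $g(\theta_0)$, and hence $g$.
Differentiating~\eqref{eq:identity} twice therefore gives $\sigma\beta=\alpha$, which contradicts their signs.
\end{IEEEproof}

Below, $K(\theta\|p)=\theta\log\frac\theta p+(1-\theta)\log\frac{1-\theta}{1-p}$.
We use the standard fact that, for $k/m\to\theta\in(p,1)$, the tail $\P\{\Bin(m,p)\ge k\}$ equals $e^{-mK(\theta\|p)+o(m)}$, and likewise for lower tails.
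We also use the Bhattacharyya coefficient of one vote,
\[
\rho(x)=\sqrt{x\phi(x)}+\sqrt{(1-x)(1-\phi(x))}.
\]
Every test based on the votes of a profile has $\PI+\PII\ge\frac12\prod_n\rho(x_n)^2$, and the Bayes test has risk at most $\sqrt{w_0w_1}\prod_n\rho(x_n)$~\cite{Kailath}.

\begin{theorem}
\label{thm:useful}
Suppose that~\eqref{eq:M} fails.
There is a nonempty open set $J\subset(0,1)$ such that, for any fixed weights and any sequence $L=L_N$ with $L_N/N\to\theta\in J$, we have $\Rp<\Rs$ for all sufficiently large $N$.
\end{theorem}

\begin{IEEEproof}
For $x\in(0,1)$, the function $\theta\mapsto K(\theta\|x)-K(\theta\|\phi(x))$ is affine and increasing, with a root $\theta(x)\in(x,\phi(x))$.
It is strictly decreasing in $x$ as long as $x<\theta<\phi(x)$.
Hence $\theta(x)$ is continuous and strictly increasing.
By Lemma~\ref{lem:two}, the set $X$ of $x\in(0,1)$ for which $(x,x)$ is dominated under \textsc{and} or \textsc{or} is nonempty and open.
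Let $J=\theta(X)$.

Take $x^*\in X$, $\theta=\theta(x^*)$, and $E=K(\theta\|x^*)>0$.
Suppose that $\Rp=\Rs$ for infinitely many $N$, and choose an optimal secret profile for each of them.
Comparison with the constant profile $x^*$ shows that these profiles satisfy
\begin{equation}
\PI+\PII\le e^{-NE+o(N)}.
\label{eq:small}
\end{equation}
Pass to a subsequence along which the empirical distribution of the entries converges weakly to a probability measure $\mu$ on $[0,1]$.

The function $\rho$ is continuous and positive, with $\rho(0)=\rho(1)=1$.
The Bhattacharyya lower bound and~\eqref{eq:small} give $-2\int\log\rho\,d\mu\ge E$.
So the support of $\mu$ contains a point $x\in(0,1)$.
In particular, a positive fraction of the agents cast each vote with probability bounded away from zero under both hypotheses.
Let $N_1$ and $N_0$ count the entries equal to $1$ and to $0$.
Then
\begin{equation}
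L-N_1\to\infty,\qquad N-L-N_0\to\infty,
\label{eq:room}
\end{equation}
because otherwise $\PI$ or $\PII$ would tend to $1$ along a subsequence.

We claim that no profile with entries in the support of $\mu$ is dominated under any $k$-out-of-$m$ rule.
Suppose that one is.
Domination is an open condition, so for large $N$ some $m$ entries of the optimal profile form a dominated profile.
The secret risk is invariant under permutations, so we may assign these entries to the last $m$ agents.
By~\eqref{eq:room}, the first $N-m$ votes contain exactly $L-k$ ones with positive probability under both hypotheses.
On this event the last $m$ agents face the $k$-out-of-$m$ rule.
Let them switch to the dominating profile on this event only.
This public threshold strategy has risk below $\Rs$, a contradiction.

By the claim and Lemma~\ref{lem:rigid}, $\mu$ is the point mass at $x$.
If $x>x^*$, choose $z$ with $x^*<z<\min\{x,\theta\}$.
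All but $o(N)$ entries exceed $z$, so
\[
\PI\ge\P\{\Bin(N-o(N),z)\ge L\}=e^{-NK(\theta\|z)+o(N)}.
\]
Since $K(\theta\|z)<E$, this contradicts~\eqref{eq:small}.
If $x<x^*$, choose $z$ with $\max\{\phi(x),\theta\}<z<\phi(x^*)$.
All but $o(N)$ detection probabilities are below $z$, so $\PII\ge\P\{\Bin(N-o(N),z)<L-o(N)\}$, with the same contradiction.
Thus $x=x^*$.
The claim now says that $(x^*,x^*)$ is not dominated under either rule, contrary to $x^*\in X$.
\end{IEEEproof}

\begin{corollary}
\label{cor:main}
For any signal model, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition~\eqref{eq:M} holds.
\item[(ii)] For $N=2$, a common threshold is optimal in secret voting under both rules and for all weights.
\item[(iii)] For all $N$, $L$, and weights, a common threshold is optimal among all public threshold strategies.
\item[(iv)] For all $N$, $L$, and weights, $\Rp=\Rs$.
\item[(v)] For some pair of weights, $\Rp=\Rs$ for all sufficiently large $N$ and all $L$.
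\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:futile} gives (i)$\Rightarrow$(iii), and Theorem~\ref{thm:useful} gives (v)$\Rightarrow$(i).
The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(v) and (iii)$\Rightarrow$(ii) are immediate.
Assume (ii), and take $t\in I$ and a two-agent rule $(i,j)$.
By~\eqref{eq:sign}, $t$ is a best common threshold when $\gamma=\Lambda_{i,j}(t)$.
So $(a(t),a(t))$ is optimal for these weights and cannot be dominated.
Lemma~\ref{lem:two} gives (i).
\end{IEEEproof}

The implication (ii)$\Rightarrow$(iii) settles the status of the two assumptions in~\cite{RG}.
If identical secret thresholds are optimal for two agents and all weights, both assumptions hold for every $N$.

\emph{Models that satisfy the condition:}
Let $Y=dH+Z$, with $d>0$ and $Z$ standard normal.
Let $r$ be the hazard rate of $Z$ and $g=(\log r)'$.
Then $g(s)=r(s)-s=\mathbb E[Z-s\mid Z>s]>0$ and $g'(s)=-\operatorname{Var}(Z\mid Z>s)<0$ (cf.~\cite{Sampford}).
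Hence
\begin{equation}
(\ell-A)(t)=-\int_{t-d}^tg(s)\,ds,\qquad(\ell-B)(t)=\int_{t-d}^tg(-s)\,ds
\label{eq:gauss}
\end{equation}
are strictly increasing.
The same formulas apply to logistic noise, with $g(s)=1/(1+e^s)$.
For exponential signals with rates $\lambda_0>\lambda_1$, the hazard ratio is constant.
The reversed hazard ratio is proportional to $(e^{\lambda_0t}-1)/(e^{\lambda_1t}-1)$, which increases because $z/(1-e^{-z})$ increases in $z$.

\emph{Models that violate it:}
For Laplace noise, $\ell$ is constant on each tail, so~\eqref{eq:M} fails.
Smoothness and strict monotonicity of $\ell$ do not restore it.
For the noise density $1/(\pi\cosh z)$, we have $\ell'(t)=\tanh t-\tanh(t-d)>0$.
As $t\to-\infty$, however, $\ell'(t)=O(e^{2t})$, while $A'=f_0/a-f_1/b\sim\frac2\pi(1-e^{-d})e^t$.
So $\ell-A$ decreases on the far left.
In both models Theorem~\ref{thm:useful} applies for every $d>0$.

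\subsection{Incomplete Public Signals}

The positive result does not depend on who hears whom.

\begin{corollary}
Assume~\eqref{eq:M}, and let each agent's threshold depend only on a prescribed function of the earlier votes, such as a subset of them or their sum.
Then the common threshold $t^*$ is optimal, and the optimal risk is $\Rs$.
\end{corollary}

\begin{IEEEproof}
These strategies are public threshold strategies, and they include the common threshold $t^*$.
Apply Theorem~\ref{thm:futile}.
\end{IEEEproof}

\subsection{Reversed Votes}

In secret voting, nothing is gained by voting $1$ on low signals.
In public voting, later agents can decode such a vote and compensate for it.
Let $\nu(L)=\min\{L,N+1-L\}$ be the least number of votes that can settle the $L$-out-of-$N$ rule.

\begin{theorem}
\label{thm:reflect}
Suppose that $\nu(L')<\nu(L)$.
For every public strategy under the $L'$-out-of-$N$ rule, there is an unrestricted public strategy under the $L$-out-of-$N$ rule that reaches the same team decision for every realization of the signals.
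In particular, for odd $N$, majority rule minimizes $\Ru$ over $L$ for all weights.
\end{theorem}

\begin{IEEEproof}
After exchanging the labels of the votes if necessary, we may assume that $j'=N+1-L'$ equals $\nu(L')$.
Then $j'<L$ and $k=L'-L>0$.
Let $z_1,\dots,z_N$ be the votes that the given strategy would produce.
The agents cast the reversed votes $\Hhat_n=1-z_n$ up to and including the first time at which one of the following occurs:
\begin{enumerate}
\item[(a)] among the $z_n$ so far, ones outnumber zeros by $k$;
\item[(b)] the $z_n$ so far include $j'$ zeros.
\end{enumerate}
After (a) they cast $\Hhat_n=z_n$, and after (b) they cast $0$.
Each agent can tell from the public votes which phase she is in.
Unless (b) has ended the reversal, she can also recover the earlier $z_n$ and so compute her own.

One of the events must occur.
If (b) never does, then $\sum_nz_n\ge L'$, so the final excess of ones is at least $2L'-N$.
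This is at least $k$ because $j'<L$, and the excess moves in steps of $\pm1$.
The two events cannot first occur together, since (a) is triggered by a one and (b) by a zero.

If (a) comes first, then $\sum_n\Hhat_n=\sum_nz_n-k$, so the two decisions agree.
If (b) comes first, then $\sum_n\Hhat_n=j'<L$ and $\sum_nz_n\le N-j'<L'$, so both decisions are $0$.
\end{IEEEproof}

The proof uses no property of the signals.
In our setting it shows that the restriction to thresholds in Corollary~\ref{cor:main} cannot be removed for any signal model.

\begin{theorem}
\label{thm:never}
For every signal model there are $N$, $L$, and weights with $\Ru<\Rs$.
Under~\eqref{eq:M}, one may take majority rule with any sufficiently large odd $N$.
For Gaussian noise, one may take any $N$ and $L$ with $1<L<N$, and any weights with $|\gamma|$ sufficiently large.
\end{theorem}

\begin{IEEEproof}
If~\eqref{eq:M} fails, use Theorem~\ref{thm:useful}.
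Otherwise the function $\psi$ of Lemma~\ref{lem:two} is concave, and $0<\psi'\le1$ by~\eqref{eq:psi}.
Its tangent at $\xi<0$ has intercept $T(\xi)=\psi(\xi)-\xi\psi'(\xi)$.
By concavity and $\psi(0)=0$, the function $T$ is nonnegative and nonincreasing.
Its limit $T_\infty\in[0,\infty]$ at $-\infty$ is therefore positive unless $\psi$ is linear.

Let $L'>L$ satisfy $\nu(L')<\nu(L)$, and put $C=\log\bigl(\binom NL/\binom N{L'}\bigr)$.
Take $t\in I$ and $\gamma=\Lambda_{L,N+1-L}(t)$.
By Theorem~\ref{thm:futile}, the common threshold $t$ attains $\Rs$.
Put $\xi=\log a(t)$, and choose $\xi'$ so that the constant profile $e^{\xi'}$ has the same $\PI$ under the $L'$-out-of-$N$ rule.
As $t\to t_+$, all of $\xi,\xi',\psi(\xi),\psi(\xi')$ tend to $-\infty$.
Since $\P\{\Bin(N,p)\ge L\}\sim\binom NLp^L$ as $p\to0$, we get
\[
L'\xi'-L\xi=C+o(1).
\]
The logarithm of the ratio of the team detection probabilities, for $L'$ over $L$, is
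\begin{align*}
L'\psi(\xi')-L\psi(\xi)-C+o(1)
&\ge(L'-L)T(\xi')+\psi'(\xi')(L'\xi'-L\xi)-C+o(1)\\
&\ge T(\xi')-|C|+o(1).
\end{align*}
The first inequality uses the tangent bound $\psi(\xi)\le T(\xi')+\xi\psi'(\xi')$.
If $T_\infty>|C|$, the $L'$ rule thus has strictly smaller risk for all $t$ near $t_+$.
Theorem~\ref{thm:reflect} then gives $\Ru<\Rs$ under the $L$ rule.

For $N=2n-1$, $L=n$, and $L'=n+1$, we have $C=\log\frac{n+1}{n-1}\to0$.
This proves the statement on majority rule unless $\psi$ is linear.
In that case $\phi(x)=x^\kappa$ with $0<\kappa<1$.
The mirror image has ROC $1-(1-x)^{1/\kappa}$, which has slope $1/\kappa$ at $0$ and so is not a power of $x$.
The argument applies to it instead.

For Gaussian noise take $L'=N$.
As $t\to\infty$, the slope $\psi'(\log a(t))=r(t-d)/r(t)$ tends to $1$.
Letting $\xi'\to-\infty$ in the tangent bound gives $T_\infty\ge\psi(\xi)-\xi$ for every $\xi$.
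Hence $T_\infty\ge\sup A=\infty$, which covers all large $\gamma$.
The mirror image covers all large $-\gamma$.
\end{IEEEproof}

As a numerical illustration, let the three engineers have Gaussian signals with $d=1$, unit costs, and $p_0=0.95$.
Their best threshold strategy is the common threshold $t^*\approx1.83$, with risk about $0.0478$.
The reversed strategy of Section~\ref{sec:intro}, with threshold $1.06$, has risk about $0.0475$.
In large teams the improvement can be exponential, even with equal weights.

\begin{theorem}
\label{thm:exponent}
Assume~\eqref{eq:M}, let $x_0$ solve $x_0+\phi(x_0)=1$, and suppose that $\phi'(x_0)\ne1$.
There is $\delta>0$ such that, for any fixed weights, majority rule satisfies $\Ru\le e^{-\delta N}\Rs$ for all sufficiently large odd $N$.
This applies to exponential signals with any rates $\lambda_0>\lambda_1$.
\end{theorem}

\begin{IEEEproof}
Let $N=2n-1$.
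By Theorem~\ref{thm:futile}, a common threshold attains $\Rs$.
One of its two local error probabilities is at least $x_0$.
Since $\rho(x_0)=2\sqrt{x_0(1-x_0)}$,
\[
\Rs\ge\min\{w_0,w_1\}\binom Nnx_0^n(1-x_0)^{n-1}=\rho(x_0)^Ne^{o(N)}.
\]
We have $x_0<1/2$ and $\rho'(x_0)=(1-2x_0)(1-\phi'(x_0))/\rho(x_0)\ne0$.
So some $x_1\in(0,1)$ has $\rho(x_1)<\rho(x_0)$.
The Bayes test for the constant profile $x_1$ is an $L'$-out-of-$N$ rule or a constant decision.
Public majority voting can reproduce it by Theorem~\ref{thm:reflect}, the cases of $L'=n$ and of a constant decision being trivial.
Hence $\Ru\le\sqrt{w_0w_1}\,\rho(x_1)^N$, which proves the bound.

For exponential signals, $\phi(x)=x^\kappa$ with $\kappa=\lambda_1/\lambda_0$.
From $x_0^\kappa=1-x_0$ we obtain
\[
\phi'(x_0)=\frac{(1-x_0)\log(1-x_0)}{x_0\log x_0}.
\]
This differs from $1$, because $(1-x)\log(1-x)-x\log x$ is strictly concave on $(0,1/2)$ and vanishes at both ends.
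\end{IEEEproof}

\section{Agents with Different Likelihoods}
\label{sec:different}

Now let $Y_n=d_nH+Z_n$, where $d_n>0$ and the $Z_n$ are independent standard normal variables.
Rhim and Goyal proved futility under the unanimity rules $L=1$ and $L=N$~\cite[Thm.~5]{RG}, and found numerically that public voting helps under other rules in examples with three and four agents.
The next theorem decides every Gaussian case.

\begin{theorem}
\label{thm:different}
For any weights and any order of the agents, $\Rp=\Rs$ if and only if $L\in\{1,N\}$ or $d_1=\dots=d_N$.
\end{theorem}

\begin{IEEEproof}
Under unanimity each agent has only one undecided history, so $\Rp=\Rs$, as in~\cite{RG}.
For equal $d_n$, use Theorem~\ref{thm:futile} and~\eqref{eq:gauss}.

Conversely, suppose that $1<L<N$ and $\Rp=\Rs$.
Let $t_1,\dots,t_N$ be optimal secret thresholds.
Constant votes by the others can leave the decision to one agent, whose log-likelihood ratio is unbounded in both directions.
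So $\Rs<\min\{w_0,w_1\}$, and the optimal team decision is not constant.
Consequently at most $L-1$ agents always vote $1$, and at most $N-L$ always vote $0$.
Every agent is therefore pivotal with positive probability under both hypotheses, and her best response is a finite threshold.
Thus all $t_n$ are finite and all histories have positive probability.

Write $\ell_n,A_n,B_n$ for Agent~$n$'s functions evaluated at $t_n$, and put $\Delta_n=A_n-B_n$.
Consider a history after which Agent~$n$ can still be pivotal.
Let $\mathcal E$ be the event that this history occurs and that the other $N-1$ votes contain exactly $L-1$ ones.
Since $\Rp=\Rs$, changing her threshold at this history alone cannot help, so
\begin{equation}
\ell_n+\log\frac{\P\{\mathcal E\mid H=1\}}{\P\{\mathcal E\mid H=0\}}=\gamma .
\label{eq:foc}
\end{equation}

For $n=N$, equation~\eqref{eq:foc} says that $\sum_{m\in S}\Delta_m$ is the same for all $S\subset\{1,\dots,N-1\}$ of size $L-1$.
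As $1\le L-1\le N-2$, it follows that $\Delta_1,\dots,\Delta_{N-1}$ have a common value $\Delta$.
For $n=N-1$, compare a history with $L-1$ ones to one with $L-2$ ones.
On $\mathcal E$, Agent~$N$ votes $0$ in the first case and $1$ in the second, so $\Delta_N=\Delta$.
For every $n$, equation~\eqref{eq:foc} now reads
\[
\ell_n-B_n=\gamma-\sum_{m=1}^NB_m-(L-1)\Delta .
\]
Hence neither $\ell_n-B_n$ nor $\ell_n-A_n$ depends on $n$.

By~\eqref{eq:gauss}, all the intervals $I_n=[t_n-d_n,t_n]$ have the same integral of $g(s)$ and the same integral of $g(-s)$.
Suppose that $I_m\ne I_n$.
Since $g>0$, neither contains the other.
So $I_m\setminus I_n$ and $I_n\setminus I_m$ have equal positive integrals of $g$, and one lies to the left of the other.
But $g(-s)/g(s)$ is strictly increasing, so their integrals of $g(-s)$ differ, a contradiction.
The intervals therefore coincide, and so do their lengths $d_n$.
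\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary and Interpretation of Results}

For identical agents who use thresholds, futility of social learning is a property of the likelihoods, namely~\eqref{eq:M}.
The condition says that, as a threshold rises, the evidence in a signal at the threshold grows at least as fast as the evidence in either vote.
When it holds, the cancellation found by Rhim and Goyal describes a global optimum.
When it fails, the best division of roles among the last few agents depends on the tally they inherit, and public voting reveals that tally.

Reversed votes give public signals a second use: they let the team change its effective fusion rule.
A designer who must choose $L$ for an odd-sized team without knowing the prior or the likelihoods loses nothing by choosing majority, provided that votes are public and unrestricted.

\subsection{Limitations and Possible Extensions}

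Theorem~\ref{thm:useful} does not bound the smallest team that benefits when~\eqref{eq:M} fails.
Its proof uses a differentiable ROC, so discrete signals are not covered.
We have also not determined $\Ru$.
In particular, we do not know whether reversed votes can help under majority rule with Gaussian noise and equal weights.

\end{document}
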